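# Lower bounds for equivariant learning from log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, once the norm of a random vector is known, its projection onto the span of a small iid sample is nearly useless for predicting any given bounded function of the vector. This holds for every isotropic log-concave distribution in $\mathbb R^N$, without smoothness or symmetry assumptions, for sample sizes $o(N/\ln^6N)$. The range is optimal apart from the logarithm. We obtain lower error bounds, valid for every bounded target, for all orthogonally equivariant algorithms with arbitrary nonlinear hypotheses. For smooth distributions on the sphere with a spectral gap the logarithm is removed.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^N$, let $\mathbf X=(X_1,\dots,X_m)$ consist of independent copies of $X$, and write $[\mathbf X]$ for their span. For a function $u$ and a subspace $M$ with orthogonal projection $P_M$ we consider

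$$\Delta(u,M)=\min_g\ \mathbb E\big(u(X)-g(P_MX,\|X\|)\big)^2,$$

where $g$ ranges over all measurable functions. We seek lower bounds on the random variable $\Delta(u,[\mathbf X])$. It never exceeds $\Delta(u,\{0\})$, the error of the best radial approximation of $u$.

Maurer [16] studied the linear version of this question. There the target is linear, the approximants are the functions $\langle w,\cdot\rangle$ with $w\in[\mathbf X]$, and the bounds depend only on a norm constraint and on the covariance eigenvalues. They apply to samples of size up to about $\sqrt N$. For nonlinear approximants the covariance alone gives no bound, as an example in Section 4 shows. We prove that log-concavity is enough.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the covariance $C$ of $X$, let $\lambda_*=\lambda_{\lceil N/2\rceil}$, and put

$$D=N\lambda_*^2/\lambda_1^2 .$$

If $X$ is isotropic then $D=N$.

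**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $N\ge2$ and let $X$ have mean zero and a log-concave density. Then for every measurable $u:\mathbb R^N\to[-1,1]$*

$$\mathbb E\,\Delta(u,[\mathbf X])\ \ge\ \Delta(u,\{0\})-\frac{c\,m\ln^6N}{D}.$$

The theorem covers, for instance, the uniform distribution on any centered convex body. No regularity is required of $u$, and the projection is known with infinite precision. The proof is in Section 3.

A learning algorithm is *equivariant* if its predictions do not change when one orthogonal map is applied to all training inputs and to the test input. Kernel methods with dot-product or radial kernels are equivariant. So is gradient descent on any network whose first layer is fully connected and has a rotation invariant initialization [15, 18, 22]. The hypotheses of such algorithms have the form $g(P_{[\mathbf X]}x,\|x\|)$, which gives the next result.

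**Theorem 2.** *Let $X$ and $u$ be as in Theorem 1, let $\delta\in(0,1)$ and $\epsilon=c\,m\ln^6N/(D\delta)$. With probability at least $1-\delta$ in $\mathbf X$, the hypothesis $h$ of every equivariant algorithm, given any labels, satisfies*

$$\mathbb E\big(h(X)-u(X)\big)^2\ge\Delta(u,\{0\})-\epsilon .$$

*If moreover $X$ is symmetric, $u$ is odd, and $u$ and $h$ take values in $\{-1,1\}$ almost surely, then on the same event*

$$\Pr\{h(X)\ne u(X)\}\ge\tfrac12-\tfrac12\sqrt\epsilon .$$

Thus under any symmetric isotropic log-concave distribution, every single homogeneous halfspace needs nearly $N$ examples before an equivariant algorithm can do appreciably better than guessing. Without equivariance, a known class of $N$ halfspaces is learned from $O(\ln N)$ examples. In Section 4 we show that the order $m/N$ in Theorem 1 is attained for each of these distributions. Section 5 gives a bound without logarithms, for all square integrable targets, under smoothness and a spectral gap in place of log-concavity.

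Lower bounds for equivariant algorithms appear in [1, 9, 15, 17, 18, 22, 23]. They use an input distribution that is invariant under a large group, or inputs designed for the purpose, and they replace the target by a random element of an orbit. A generic distribution has no symmetries, so this method is unavailable. For the uniform distribution on the sphere and for Gaussians, statements of the type of Theorem 1 are close to the sampling theorem of Klartag and Regev [14] and to linearized Brascamp–Lieb inequalities [7]. For well-conditioned log-concave measures, [2] gives a contraction factor for random projections, but the factor does not tend to zero with $m/N$. We know of no earlier bound for arbitrary targets and arbitrary equivariant algorithms over a generic class of distributions.

## 2 Notation and definitions

The letter $c$ denotes positive absolute constants which may change from line to line. For matrices, $\|\cdot\|_\infty$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. For functions, $\|\cdot\|_q$ is the Lebesgue norm, and $\hat f(\xi)=\int e^{i\langle\xi,x\rangle}f(x)\,dx$. We write $I$ for mutual information in nats, $\mathcal W_2$ for the quadratic Wasserstein distance, and $B^\rho$ for the closed $\rho$-neighbourhood of a set $B$. A random vector is isotropic if it has mean zero and identity covariance.

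Log-concavity is preserved by linear images, by conditioning on an affine subspace, and by multiplying the density with a log-concave function [6]. We also use the following known results.

**Theorem 3.** *Let $Z\in\mathbb R^N$ be isotropic, with law $\mu$ and log-concave density $p_Z$.*

*(i) (Klartag and Lehec [13]) $\sup p_Z\le c^N$.*

*(ii) (Klartag [12], with [10]) If $N\ge2$, $0<\epsilon\le1/2$ and $\mu(B)\ge\epsilon$, then $\mu(B^\rho)\ge1-\epsilon$ for $\rho=c\sqrt{\ln N}\,\ln(1/\epsilon)$.*

*(iii) (Fradelizi [8]) $p_Z(0)\ge e^{-N}\sup p_Z$.*

*(iv) (Borell, see [6]) $(\mathbb E\,\nu(Z)^k)^{1/k}\le ck\,\mathbb E\,\nu(Z)$ for every seminorm $\nu$ and every $k\ge1$.*

Strassen's theorem [21] states that if $\mu'(B)\le\mu(B^\rho)+\epsilon$ for all closed $B$, then $\mu'$ and $\mu$ have a coupling in which the two points are more than $\rho$ apart with probability at most $\epsilon$.

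The sharp Hausdorff–Young inequality [4] on $\mathbb R^d$, for $q\ge2$ with conjugate exponent $q'$, reads

$$\|\hat f\|_q\le(2\pi)^{d/q}\big(q'^{1/q'}/q^{1/q}\big)^{d/2}\|f\|_{q'} .$$

We have $q'^{q/q'}\le e$, and $\|f\|_{q'}^q\le\|f\|_\infty$ when $\|f\|_1\le1$. Hence, as in [5],

$$\int|\hat f|^q\le(2\pi)^d(e/q)^{d/2}\|f\|_\infty\qquad\text{if }\|f\|_1\le1. \tag{1}$$

## 3 Proof of Theorem 1

By scaling we take $\lambda_1=1$. Since $\Delta\le1$ and $D\le N$, we may assume that $N$ exceeds any given absolute constant and that $1\le m\le D/\ln^6N$. In particular $\lambda_*\ge N^{-1/2}$.

Let $Z=C^{-1/2}X$, with law $\mu$. Put $W_i=C^{-1/2}X_i$ and continue these to an infinite iid sequence. Let $U\in\{-1,1\}$ satisfy $\mathbb E[U\mid X]=u(X)$, with $(X,U)$ independent of the $W_i$, and set

$$R=\|X\|,\qquad T=(U,R).$$

We define exact and noisy observations by

$$S_i=\omega\langle X_i,X\rangle=\omega\langle CW_i,Z\rangle,\qquad \tilde S_i=S_i+\tau\zeta_i .$$

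Here the $\zeta_i$ are independent with density $\frac12e^{-|x|}$, and

$$\omega=c_0\sqrt{\ln N/D}\le1,\qquad\tau=1/(24\ln N).$$

The absolute constant $c_0\ge1$ is fixed in Lemma 2.

We will bound the information which $S_1,\dots,S_m$ carry about $T$. Lemma 1 does this for noisy observations. Lemmas 2 and 3 show that an exact observation is worth only a bounded number of noisy ones.

**Lemma 1.** *For every $n$,*

$$I(T;\tilde S_1,\dots,\tilde S_n\mid W_1,\dots,W_n)\le c\,n\ln^6N/D .$$

*Proof.* Let $\mu_t$ be the law of $Z$ given $T=t$. The relative entropy between the laws of $\zeta_1+s$ and $\zeta_1$ is $|s|+e^{-|s|}-1\le s^2/2$. Also $\mathbb E\langle CW_i,z-z'\rangle^2\le\|z-z'\|^2$. Coupling $\mu_t$ with $\mu$ and using the joint convexity of relative entropy, we find that the information is at most

$$\frac{n\omega^2}{2\tau^2}\,\mathbb E\,\mathcal W_2^2(\mu_T,\mu).$$

It therefore suffices to prove $\mathbb E\,\mathcal W_2^2(\mu_T,\mu)\le c\ln^3N$.

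Let $g(t)$, $t=(v,r)$, be the density of $T$ on $\{-1,1\}\times(0,\infty)$. Call $t$ regular if $rg(t)\ge N^{-5}$. If $e$ is a top unit eigenvector of $C$, then $|\langle e,Z\rangle|\le R\le\|Z\|$. Theorem 3 (i) in dimension one gives $\Pr\{R<N^{-2}\}\le cN^{-2}$, and part (iv) gives $\Pr\{\|Z\|>N\}\le cN^{-2}$. Moreover $\Pr\{R\le N,\ g(T)<N^{-3}\}\le2N^{-2}$. So $T$ is regular with probability at least $1-cN^{-2}$.

For $s\in[1-1/N,1]$, log-concavity and Theorem 3 (iii) give

$$s^{N-1}p_Z(sz)\ge e^{-1}p_Z(z)^sp_Z(0)^{1-s}\ge e^{-2}p_Z(z).$$

Use polar coordinates $z=r\theta$ for the norm $\|C^{1/2}z\|$, so that $dz=r^{N-1}dr\,d\theta$ for a suitable measure $d\theta$. For a closed set $B$ we have

$$g(t)\mu_t(B)\le\int r^{N-1}p_Z(r\theta)1_B(r\theta)\,d\theta .$$

If $B\subseteq\{\|z\|\le N\}$, then $B^1$ contains $sB$ for all $s\in[1-1/N,1]$. Integrating over the radii $sr$ yields

$$\mu(B^1)\ge e^{-2}\,\frac rN\,g(t)\,\mu_t(B).$$

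Put $\epsilon_t=\mu_t\{\|z\|>N\}+N^{-2}$ for regular $t$, and $\epsilon_t=1$ otherwise. Then $\mathbb E\epsilon_T\le cN^{-2}$. If $t$ is regular and $B$ is any closed set with $\mu_t(B)\ge\epsilon_t$, the last display gives $\mu(B^1)\ge e^{-2}N^{-8}$. By Theorem 3 (ii), $\mu(B^\rho)\ge1-N^{-2}$ for $\rho=c\ln^{3/2}N$. Consequently $\mu_t(B)\le\mu(B^\rho)+\epsilon_t$ for all $t$ and all closed $B$.

Strassen's theorem and the Cauchy–Schwarz inequality now give

$$\mathcal W_2^2(\mu_t,\mu)\le\rho^2+\sqrt{\epsilon_t}\,\Big(8\int\|z\|^4\,d(\mu_t+\mu)\Big)^{1/2}.$$

Since $\mathbb E\|Z\|^4\le cN^2$, the second term has expectation at most $c$. ∎

The next lemma says that a fresh observation has almost no high frequencies, even after conditioning on $T$ and on the earlier observations. Averaging Fourier transforms over directions goes back to Kaufman [11], and a related estimate on the discrete cube is due to Rao and Yehudayoff [20].

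**Lemma 2.** *The constant $c_0$ can be chosen so that the following holds. Let $W$ be a copy of $Z$ independent of $(Z,U)$, and let $S=\omega\langle CW,Z\rangle$. Then for every subspace $M$ with $\dim M\le N/5$*

$$\mathbb E\int_{|\xi|>1}\Big|\mathbb E\big[e^{i\xi S}\mid T,P_MZ,W\big]\Big|\,d\xi\le N^{-30}.$$

*Proof.* Let $H_*$ be the span of the top $\lceil N/2\rceil$ eigenvectors of $C$, and let $d=\lceil N/4\rceil$. Inside $H_*\cap M^\perp$ choose orthogonal subspaces $H_1$ and $H_2$ of dimensions $d$ and $2$. Let $H_0=(H_1\oplus H_2)^\perp\supseteq M$, and write $Z=Z_0+Z_1+Z_2$ accordingly. By Jensen's inequality it suffices to prove the bound with $(T,P_MZ)$ replaced by

$$O=(U,R^2,Z_0).$$

We first bound two conditional densities. For fixed $Z_0$ and $Z_1$, the variable $R^2$ is a quadratic polynomial in $Z_2$ whose quadratic part is at least $\lambda_*\|Z_2\|^2$. Such a polynomial maps planar Lebesgue measure to a measure with density at most $\pi/\lambda_*$. By Theorem 3 (i), the pair $(Z_1,O)$ thus has a density bounded by $c^N/\lambda_*$. If $g$ denotes the density of $O$, then the conditional density $f$ of $Z_1$ given $O$ satisfies

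$$\|f\|_\infty\le c^N/(\lambda_*g(O)).$$

Next write $W=W'+W''$, where $W'$ is the projection of $W$ onto $C^{-1}H_1$. Let $g''$ be the density of $W''$, and put $V=CW'\in H_1$. As $C^{-1}H_1\subseteq H_*$, the map $C:C^{-1}H_1\to H_1$ has Jacobian at least $\lambda_*^d$. So the conditional density of $V$ given $W''$ is at most $c^N/(\lambda_*^d\,g''(W''))$.

We have $S=\omega\langle V,Z_1\rangle+\omega\langle CW'',Z\rangle$, and therefore

$$\mathbb E\big[e^{i\xi S}\mid O,W\big]=\hat f_\xi(\xi\omega V),\qquad f_\xi(z)=f(z)\,\mathbb E\big[e^{i\xi\omega\langle CW'',Z\rangle}\mid O,W'',Z_1=z\big].$$

The function $f_\xi$ does not depend on $V$, and $|f_\xi|\le f$. Inequality (1) and the two density bounds give, for every $q\ge2$,

$$\mathbb E\big[|\hat f_\xi(\xi\omega V)|^q\mid O,W''\big]\le(e\,q\,a\,\xi^2)^{-d/2},$$

where

$$a=\frac{\omega^2\lambda_*^2}{b^2}=\frac{c_0^2\ln N}{Nb^2},\qquad b=2\pi e\left(\frac{c^{N}}{\lambda_*\,g(O)\,g''(W'')}\right)^{1/d}.$$

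Choose $q=\max\{2,1/(a\xi^2)\}$ and take $q$-th roots. The conditional first moment is at most $e^{-da\xi^2/2}$ if $a\xi^2\le1/2$, and at most $(2ea\xi^2)^{-d/4}$ otherwise. In both cases it is at most $(1+a\xi^2)^{-d/4}$. Since $d/4-1\ge N/20$,

$$\mathbb E\Big[\int_{|\xi|>1}|\hat f_\xi(\xi\omega V)|\,d\xi\ \Big|\ O,W''\Big]\le\pi a^{-1/2}(1+a)^{-N/20}. \tag{2}$$

It remains to control $b$. On the range of $(O,W'')$ let $\gamma$ be the probability density which is uniform in $U$ and a product of standard Cauchy densities in $R^2$ and in orthonormal coordinates of $Z_0$ and $W''$. The variable $\chi=\gamma(O,W'')/(g(O)g''(W''))$ has $\mathbb E\chi\le1$. The inequality of arithmetic and geometric means gives

$$1/\gamma(O,W'')\le c^N(1+\|Z\|^2/N)^{N+2}(1+\|W\|^2/N)^N,$$

so that

$$b\le c\,\chi^{1/d}(1+\|Z\|^2/N)^5(1+\|W\|^2/N)^5 .$$

By Theorem 3 (iv) and the Cauchy–Schwarz inequality, $\mathbb Eb^2\le c$. Furthermore $b\le b_0$ for an absolute constant $b_0\ge1$, unless $\chi>e^d$ or one of $\|Z\|,\|W\|$ exceeds $2\sqrt N$. By Markov's inequality and Theorem 3 (ii), this exceptional event has probability at most $N^{-100}$ for large $N$.

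Take $c_0=40b_0$. When $b\le b_0$, the right side of (2) is at most $\pi b_0\sqrt N\,N^{-40}$. It is always at most $\pi b\sqrt N$, so the exceptional event contributes at most $c\sqrt N\,N^{-50}$. ∎

The third lemma is one-dimensional. If the conditional laws of $S$ have almost no high frequencies, then a little noise can be undone by convolution with a short kernel. Log-concavity of the unconditional law makes this operation bounded in relative entropy.

**Lemma 3.** *Let $S$ be a real random variable with a log-concave density and standard deviation $\sigma$, and let $T$ be any random variable. Put*

$$e_T=\int_{|\xi|>1}\big|\mathbb E[e^{i\xi S}\mid T]\big|\,d\xi,$$

*and suppose that $\bar e=\mathbb Ee_T$ is finite.*

*(i) $I(T;S)\le\bar e+c(1+\sigma)$.*

*(ii) There are absolute constants $\eta_0>0$ and $c_1\ge1$ such that, if $\bar e\le\eta\le\eta_0$ and $\tau=1/\ln(1/\eta)$, then*

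$$I(T;S)\le c_1I(T;S+\tau\zeta)+c(1+\sigma)\eta^{1/8},$$

*where $\zeta$ is independent of $(S,T)$ with density $\frac12e^{-|x|}$.*

*Proof.* By Fourier inversion, $S$ has a continuous conditional density $p_T\le1+e_T$, and its density $p=\mathbb Ep_T$ is continuous. With $F(z)=z\ln z-z+1\ge0$ we have $I(T;S)=\mathbb E\int pF(p_T/p)$. For every Borel set $B$,

$$\mathbb E\int_BpF(p_T/p)=\mathbb E\int_Bp_T\ln p_T+\int_Bp\ln(1/p)\le\bar e+\int_Bp\ln(1/p). \tag{3}$$

The Cauchy–Schwarz inequality with weight $1+(x-\mathbb ES)^2/\sigma^2$ gives $\int\sqrt p\le\sqrt{2\pi\sigma}$. Part (i) follows from (3) and $p\ln(1/p)\le2\sqrt p$.

For (ii) let $J=\{p\ge\sqrt\eta\}$. Off $J$ we have $p\ln(1/p)\le4p^{3/4}\le4\eta^{1/8}\sqrt p$. By (3), the complement of $J$ contributes at most $c(1+\sigma)\eta^{1/8}$ to $I(T;S)$. We bound the contribution of $J$ in three steps. Write $\ell=\ln(1/\eta)$ and $\beta=4\ln(2\ell)$, and take $\eta_0$ small, in particular so that $\ell\ge2\beta^2$.

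*Step 1: the weight $w=\max\{p,\sqrt\eta\}$ satisfies*

$$w(x)\le e^{\beta|x-y|}w(y). \tag{4}$$

Let $k=\lfloor\ell/2\rfloor$ and $s=\pm1/4$. By Fourier inversion,

$$\Big|\sum_{j=0}^k(-1)^j\binom kjp(x+js)\Big|\le\frac1{2\pi}\int|1-e^{i\xi s}|^k|\hat p(\xi)|\,d\xi\le4^{-k}+2^k\eta<\tfrac12\sqrt\eta .$$

Suppose that $x\in J$ and $p(x+s)\le p(x)/(4k)$. Log-concavity then gives $p(x+js)\le p(x)(4k)^{-j}$ for all $j\ge1$. The left side would be at least $(2-e^{1/4})p(x)>\frac12\sqrt\eta$, a contradiction. So $p(x\pm1/4)>p(x)/(4k)$ on $J$. By concavity, the one-sided derivatives of $\ln p$ on the interval $J$ lie in $[-\beta,\beta]$. This proves (4).

*Step 2: deconvolution.* Fix an even Schwartz function $\theta$ with $0\le\hat\theta\le1$ and $\hat\theta=1$ on $[-2,2]$. Define

$$k_0(x)=\ell\,\theta(\ell x)\,e^{-\beta^2x^2/2},\qquad k_1=k_0-\tau^2k_0'' .$$

Since $\tau=1/\ell$ and $\beta\le\ell$, differentiating the product shows that

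$$\int(|k_0(x)|+|k_1(x)|)\,e^{\beta|x|}dx\le c. \tag{5}$$

For a standard Gaussian $G$ we have $\hat k_0(\xi)=\mathbb E\,\hat\theta((\xi+\beta G)/\ell)\in[0,1]$. When $|\xi|\le1$,

$$1-\hat k_0(\xi)\le\Pr\{\beta|G|>\ell\}\le e^{-\ell^2/(2\beta^2)}\le\eta .$$

The density $\phi$ of $\tau\zeta$ has Fourier transform $1/(1+\tau^2\xi^2)$, so $k_1*\phi=k_0$. Put $q=p_T-p$, $\tilde q=q*\phi$ and $\tilde p=p*\phi$. The remainder $r=q-k_0*q$ then satisfies

$$q=k_1*\tilde q+r,\qquad\|r\|_1\le c,\qquad\|r\|_\infty\le\frac{4\eta+e_T+\bar e}{2\pi}\le\eta+e_T. \tag{6}$$

*Step 3: comparison of entropies.* For $v>0$ let $\Psi(a,v)=vF(1+|a|/v)$. This function is even and convex in $a$, and $0\le\Psi(a,v)\le a^2/(2v)$. Since $F(1+z)$ is convex, vanishes at $z=0$ and has the concave derivative $\ln(1+z)$, we have for $\lambda\ge1$

$$\Psi(\lambda a,v)\le\lambda^2\Psi(a,v),\qquad\Psi(a,v')\le\lambda\Psi(a,v)\ \text{ if }v\le\lambda v'. \tag{7}$$

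For $0\le z\le1$ one has $z^2/3\le F(1+z)\le F(1-z)\le z^2$. Therefore

$$\Psi(a,v)\le vF(1+a/v)\le3\Psi(a,v)\qquad\text{for }a\ge-v. \tag{8}$$

As $w=p$ on $J$, convexity and (6)–(8) give

$$\int_JpF(p_T/p)\le3\int\Psi(q,w)\le6\int\Psi(k_1*\tilde q,w)+6\int\Psi(r,w).$$

The last term is at most $3\|r\|_1\|r\|_\infty/\sqrt\eta$, whose expectation is at most $c\sqrt\eta$. For the other term let $L=\max\{1,\|k_1\|_1\}$. Jensen's inequality with the weight $|k_1|/L$, followed by (7) and (4), gives

$$\Psi\big(k_1*\tilde q(x),w(x)\big)\le L\int|k_1(y)|\,e^{\beta|y|}\,\Psi\big(\tilde q(x-y),w(x-y)\big)\,dy .$$

By (5), the integral of this over $x$ is at most $c\int\Psi(\tilde q,w)$. Finally (4) gives $\tilde p\le w/(1-\beta\tau)\le2w$. Using (7) and (8) once more,

$$\mathbb E\int\Psi(\tilde q,w)\le2\,\mathbb E\int\tilde pF(1+\tilde q/\tilde p)=2I(T;S+\tau\zeta).\qquad∎$$

To combine the lemmas we compare the noisy observation with an erasure channel, in the manner of Polyanskiy and Wu [19].

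*Proof (of Theorem 1).* Let $\alpha=1/c_1$ and $n=\lceil8m/\alpha\rceil$, so that $n\le N/5$. For $j+k\le n$ define

$$\Phi(j,k)=I\big(T;S_1,\dots,S_j,\tilde S_{j+1},\dots,\tilde S_{j+k}\mid W_1,\dots,W_{j+k}\big).$$

Suppose $j+k<n$. Let $\mathcal F$ be generated by these $j+k$ observations and by $W_1,\dots,W_{j+k}$. Let $(W,S,\tilde S)$ be the next triple. The chain rule and exchangeability give

$$\begin{aligned}\Phi(j+1,k)&=\Phi(j,k)+I(T;S\mid\mathcal F,W),\\ \Phi(j,k+1)&=\Phi(j,k)+I(T;\tilde S\mid\mathcal F,W).\end{aligned}\tag{9}$$

Given $\mathcal F$, the law of $Z$ is obtained by restricting $p_Z$ to an affine subspace and multiplying by log-concave likelihoods. Hence $S$ is log-concave given $(\mathcal F,W)$. Let $\bar e$ and $\sigma$ be the quantities of Lemma 3 for the conditional law of $(S,T)$ given $(\mathcal F,W)$.

The earlier observations depend on $Z$ only through $P_MZ$, where $M$ is the span of $CW_1,\dots,CW_{j+k}$. Lemma 2 and Jensen's inequality thus give $\mathbb E\bar e\le N^{-30}$. In particular $S$ has a conditional density. We also have $\mathbb E\sigma^2\le\mathbb ES^2=\omega^2\|C\|_2^2\le N$.

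Take $\eta=N^{-24}$, which matches our choice of $\tau$. Apply Lemma 3 (ii) where $\bar e\le\eta$. Apply Lemma 3 (i) on the complementary event, which has probability at most $N^{-6}$. With the Cauchy–Schwarz inequality this yields

$$I(T;S\mid\mathcal F,W)\le c_1I(T;\tilde S\mid\mathcal F,W)+cN^{-2}.$$

All these informations are finite by Lemma 3 (i). Substitution in (9) gives

$$\Phi(j,k+1)\ge\alpha\,\Phi(j+1,k)+(1-\alpha)\,\Phi(j,k)-cN^{-2}.$$

Iterating $n$ times, we obtain $\Phi(0,n)\ge\mathbb E\,\Phi(K,0)-cnN^{-2}$, where $K$ is binomial with parameters $n$ and $\alpha$. Chebyshev's inequality gives $\Pr\{K\ge m\}\ge1/2$, and $\Phi(\cdot,0)$ is nonnegative and nondecreasing. By Lemma 1,

$$\Phi(m,0)\le2\Phi(0,n)+cnN^{-2}\le c\,m\ln^6N/D .$$

Given $\mathbf X$, the vector $\mathbf S=(S_1,\dots,S_m)$ and the projection $P_{[\mathbf X]}X$ determine each other. Pinsker's inequality therefore gives

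$$\begin{aligned}\Delta(u,\{0\})-\mathbb E\,\Delta(u,[\mathbf X])&=\mathbb E\big(\mathbb E[U\mid R,\mathbf S,\mathbf X]-\mathbb E[U\mid R]\big)^2\\&\le2I(U;\mathbf S\mid R,\mathbf X)\le2\Phi(m,0).\qquad∎\end{aligned}$$

## 4 Application to equivariant learning

An algorithm $f$ maps inputs $\mathbf x\in(\mathbb R^N)^m$ and labels $\mathbf y$ to a measurable hypothesis $f(\mathbf x,\mathbf y):\mathbb R^N\to\mathbb R$. It is equivariant if

$$f(V\mathbf x,\mathbf y)(Vx)=f(\mathbf x,\mathbf y)(x)$$

for every orthogonal $V$ and every $x$. For a randomized algorithm we require equality in distribution and average the errors over the internal randomness. The algorithm may be designed with full knowledge of the distribution and of the target. Unlabelled inputs, if it uses any, count towards $m$.

*Proof (of Theorem 2).* The variable $\Delta(u,\{0\})-\Delta(u,[\mathbf X])$ is nonnegative. By Theorem 1 and Markov's inequality it is at most $\epsilon$ with probability at least $1-\delta$. Fix such a sample, with span $M$.

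Two points with the same norm and the same projection onto $M$ are exchanged by a reflection which fixes $M$ pointwise. By equivariance, the law of $h(x)$ depends only on $(P_Mx,\|x\|)$. So $h(X)$ and $u(X)$ are conditionally independent given $(P_MX,\|X\|)$, and the square error is at least $\Delta(u,M)$.

In the second case $\mathbb E[u(X)\mid\|X\|]=0$. The variable $\bar u=\mathbb E[u(X)\mid P_MX,\|X\|]$ then has $\mathbb E\bar u^2\le\epsilon$, and

$$1-2\Pr\{h(X)\ne u(X)\}=\mathbb E\,h(X)\bar u\le\sqrt\epsilon.\qquad∎$$

Linear targets of unit variance are covered at the price of two more logarithms. By Theorem 3 (iv), clipping such a target at height $c\ln N$ changes it by at most $1/N$ in mean square.

The radial benchmark cannot be avoided, since an equivariant algorithm may output any radial function without looking at the data. The rate is also nearly optimal.

**Proposition 1.** *Let $X$ be symmetric with a log-concave density. Let $u(x)=\operatorname{sign}\langle e,x\rangle$ for a top unit eigenvector $e$ of $C$, so that $\Delta(u,\{0\})=1$. Some equivariant algorithm has expected square error at most*

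$$1-c^{-1}\min\big\{1,\ m\|C\|_\infty^2/\|C\|_2^2\big\}.$$

*Proof.* Let $b=\mathbb E\,u(X)X$. Then $\|b\|^2\le\lambda_1$, and $\|b\|\ge\mathbb E|\langle e,X\rangle|\ge\sqrt{\lambda_1}/c$ by Theorem 3 (iv). For a constant $t$, the hypothesis $\frac tm\sum_iu(X_i)\langle X_i,x\rangle$ has expected error at most

$$1-2t\|b\|^2+t^2\big(\lambda_1\|b\|^2+\|C\|_2^2/m\big).$$

Minimizing over $t$ gives the claim. ∎

So for symmetric $X$, Theorem 1 is sharp up to the logarithm whenever $\|C\|_2^2\le cN\lambda_*^2$. This includes the isotropic case, bounded condition numbers, and spectra $\lambda_k=k^{-a}$ with fixed $a<1/2$. We have not proved that $D$ can be replaced by $\|C\|_2^2/\|C\|_\infty^2$ for every spectrum, nor that the logarithm can be removed for every log-concave law.

Two examples show why an assumption beyond second moments is needed. First let

$$X=\big(\varepsilon e_1+\sqrt{N-1}\,\varepsilon'e_J\big)/\sqrt N,$$

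where the signs $\varepsilon,\varepsilon'$ and the index $J\in\{2,\dots,N\}$ are independent and uniform. This is a unit vector with covariance $I/N$, so the bounds of [16] apply to linear hypotheses. Yet the linear target $\varepsilon=\sqrt N\langle e_1,X\rangle$ is learned from one example $(X_1,y_1)$. The hypothesis $y_1\operatorname{sign}\langle X_1,x\rangle$ is correct unless the two indices $J$ coincide.

Second, let $X$ be uniform on $\{-1,1\}^N$. The product of all coordinates is learned exactly from one example, because $\prod_jx_jx'_j=(-1)^{(N-\langle x,x'\rangle)/2}$. The last digits of an inner product can thus carry all the information about a target. Lemmas 2 and 3 exclude this for log-concave laws.

## 5 Smooth distributions on the sphere

In this section $N\ge3$, and $X$ has law $\mu$ with a smooth density $e^{-V}$ on the unit sphere of $\mathbb R^N$. Gradients and Hessians are those of the sphere, and $C=\mathbb EXX^\top$. We assume that for some $K\ge0$ and $\kappa\ge1$, and for all smooth $g$,

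$$\|\nabla^2V\|_\infty\le KN,\qquad\operatorname{Var}_\mu g\le\frac\kappa N\int\|\nabla g\|^2d\mu,\qquad\|C\|_\infty\le\frac\kappa N. \tag{10}$$

The third condition follows from the second if $\mathbb EX=0$. For example, if $V$ is even and $\nabla^2V\succeq-(N-2)/2$, the Bakry–Émery criterion [3] allows $\kappa=6$. The density may vary by a factor exponential in $N$.

**Theorem 4.** *Under (10), every $u\in L_2(\mu)$ satisfies*

$$\mathbb E\,\Delta(u,[\mathbf X])\ge\Big(1-160(1+K)\kappa^2\,\frac mN\Big)\operatorname{Var}_\mu u .$$

*The same lower bound holds for the expected square error of every equivariant algorithm.*

The proof reduces the nonlinear problem to the linear one of [16]. We write the target as a divergence, as in the usual duality proofs of the Lions–Nečas inequality. The Gaussian counterpart of the next lemma is a linearized Brascamp–Lieb inequality [7].

**Lemma 4.** *Let $M$ be any random subspace independent of $X$, and let $\vartheta=\|\mathbb EP_M\|_\infty$. Then for $u\in L_2(\mu)$*

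$$\operatorname{Var}_\mu u-\mathbb E\,\Delta(u,M)\le8(1+K)\kappa\,\vartheta\operatorname{Var}_\mu u .$$

*Proof.* By approximation and scaling we may take $u$ smooth, with mean $0$ and variance $1$. For a tangent field $\xi$ put $\nabla^*\xi=-\operatorname{div}\xi+\langle\nabla V,\xi\rangle$. This is the adjoint of the gradient in $L_2(\mu)$. The sphere has Ricci curvature $N-2$, so integrating by parts twice gives the Bochner–Yano identity

$$\int(\nabla^*\xi)^2d\mu=\int\Big(\operatorname{tr}(\nabla\xi\circ\nabla\xi)+(N-2)\|\xi\|^2+\nabla^2V(\xi,\xi)\Big)d\mu. \tag{11}$$

Let $\psi$ be a smooth solution of $\nabla^*\nabla\psi=u$. The Poincaré inequality in (10) gives $\int\|\nabla\psi\|^2d\mu\le\kappa/N$. With $a\wedge b=ab^\top-ba^\top$, define the antisymmetric matrix $B(x)=\nabla\psi(x)\wedge x$. Then $B(x)x=\nabla\psi(x)$ and $\|B\|_2^2=2\|\nabla\psi\|^2$.

For a tangent vector $e$ we have $\partial_eB=(\nabla^2\psi\,e)\wedge x+\nabla\psi\wedge e$, and the two terms are orthogonal. Sum over an orthonormal tangent basis and use (11) with $\xi=\nabla\psi$. This gives

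$$\int\sum_e\|\partial_eB\|_2^2\,d\mu=2\int\big(\|\nabla^2\psi\|_2^2+(N-2)\|\nabla\psi\|^2\big)d\mu\le2(1+K\kappa). \tag{12}$$

Let $P=P_M$ and $Q=I-P$. For an antisymmetric matrix $A$ put $A_M=A-QAQ=PA+QAP$. This matrix is antisymmetric, and

$$\mathbb E\|A_M\|_2^2\le2\,\mathbb E\|PA\|_2^2\le2\vartheta\|A\|_2^2. \tag{13}$$

The field $QB(x)Qx$ is tangent to the sphere and orthogonal to $M$. It annihilates smooth functions of $Px$, so its image under $\nabla^*$ has conditional expectation zero given $PX$. Hence $u$ and $\nabla^*\xi_M$, where $\xi_M(x)=B(x)_M\,x$, have the same conditional expectation given $PX$. It follows that

$$1-\Delta(u,M)\le\int(\nabla^*\xi_M)^2d\mu .$$

The covariant derivative of $\xi_M$ along $e$ is the tangential part of $(\partial_eB)_Mx+B_Me$. Also $\|Ax\|^2\le\frac12\|A\|_2^2$ for antisymmetric $A$ and unit $x$. By (10) and (11),

$$\int(\nabla^*\xi_M)^2d\mu\le\int\Big(\sum_e\|(\partial_eB)_M\|_2^2+\frac{N+2+KN}2\,\|B_M\|_2^2\Big)d\mu .$$

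By (12) and (13), the expectation of the right side is at most

$$2\vartheta\big(2(1+K\kappa)+(2+K)\kappa\big)\le8(1+K)\kappa\,\vartheta.\qquad∎$$

*Proof (of Theorem 4).* By Lemma 4 it suffices to show that $\mathbb E\|P_{[\mathbf X]}v\|^2\le20\kappa m/N$ for unit vectors $v$. This is trivial if $m>N/(2\kappa)$, so assume otherwise.

Fix $k<m$, condition on $X_1,\dots,X_k$, and let $Q$ project onto the orthogonal complement of their span. Then $\mathbb E\|QX\|^2\ge1-k\kappa/N\ge1/2$. The spherical gradient of $\|Qx\|^2$ has norm at most $1$, so (10) and Chebyshev's inequality give $\Pr\{\|QX\|^2<1/4\}\le16\kappa/N$.

Adding $X$ to the span increases the squared norm of the projection of $v$ by $\langle Qv,X\rangle^2/\|QX\|^2\le1$. The expected increase is therefore at most $4\|C\|_\infty+16\kappa/N\le20\kappa/N$. Summing over $k$ proves the first assertion. The second follows as in the proof of Theorem 2. ∎
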